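# Combinatorial Semi-Bandits That Pay Only for Changes Inside the Optimal Action

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-stationary combinatorial semi-bandits with non-linear rewards, probabilistically triggered arms and an approximation oracle. Existing regret bounds for this problem charge for every change of every arm, so one erratic arm makes them linear in the horizon $T$. We give a parameter-free algorithm that is charged only for the arms triggered by the optimal action. All other arms may change arbitrarily in every round. With $m$ arms, of which an action triggers at most $K$ in expectation, the regret is
$$\tilde O\Big(\sqrt{mP^*T}+\min\big\{\sqrt{mN^*T},\ (mKV^*)^{1/3}T^{2/3}\big\}\Big).$$
Here $P^*$ counts the arms that enter the optimal action, and $N^*$ and $V^*$ are the switchings and the variation of arms while they are inside it. The result covers linear rewards and all monotone instances with independent Bernoulli arms and sequential triggering, including influence maximization and cascading bandits. The main tool is a new index that replaces the upper confidence bound. We show that the rate is optimal up to logarithmic factors, that changes inside the optimal action cannot be ignored, and that monotonicity and smoothness alone do not allow such a bound.

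## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem, a player repeatedly chooses one of $m$ arms and observes a random reward. In the combinatorial version (CMAB), the player chooses an action that triggers several arms, observes their outcomes, and receives a reward that may be non-linear in them. The offline problem is often NP-hard, so the player relies on an approximation oracle. This framework covers routing, recommendation and influence maximization (Chen et al., 2016; Wang and Chen, 2017).

In these applications the distribution $D_t$ of the outcomes changes over time. Chen et al. (2021) measure the change by the number $N$ of stationary segments, or by the variation $V=\sum_t\|\mu_t-\mu_{t-1}\|_\infty$ of the mean vector. When $V$ is known, they obtain regret $\tilde O((mV)^{1/3}(KT)^{2/3}+\sqrt{mKT})$. When it is unknown, they pay an additional term of order $T^{3/4}$. They reach a parameter-free $\sqrt{NT}$ rate only for linear rewards with an exact oracle, and name an optimal parameter-free algorithm for general CMAB as their main open problem.

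Even an optimal bound in $N$ and $V$ would leave a basic difficulty. A large network always has some part that is changing. One link that fluctuates in every round gives $N,V=\Theta(T)$, even if no good route uses it. For MAB, changes that leave the best arm in place are known to be harmless. For non-linear CMAB, no comparable guarantee is known to us.

The following example shows the obstacle. One route is a single link that works with probability $1/5$. Another has two links in series, and in each round exactly one of them works, chosen at random. Each of these two links looks like a fair coin. Upper confidence bounds on their average means therefore value the second route at $1/4$ or more, although it never delivers. Learning each action separately avoids this error, but there are exponentially many actions.

We show that such errors can be corrected arm by arm, using only the usual offline oracle. Our contributions are as follows.

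**1.** We introduce the *reservation index* and the algorithm CRI, which makes one oracle call per round. It competes with any sequence of lower bounds on the means, however erratically the means move above them. If this sequence has complexity $\Gamma$ (Definition 1) and $\Gamma$ is known, the regret is $O(\sqrt{m\Gamma T\log(mT)})$.

**2.** We give a parameter-free algorithm, Ada-CRI, with regret $\tilde O(\sqrt{m\Gamma T})$ for all $\Gamma$ simultaneously. This yields the bound in the abstract. If the optimal action and its own arms do not change, the regret is the stationary rate $\tilde O(\sqrt{mKT})$, even when $N,V=\Theta(T)$. As a special case, we obtain the optimal distribution-independent rates in $N$ and $V$ that Chen et al. (2021) asked for, on all instances satisfying our Assumption 1.

**3.** We prove that the rate is tight up to logarithmic factors. We also prove that regret can stay linear for exponentially many rounds if the arms inside a fixed optimal action change freely, or if Assumption 1 is weakened to monotonicity and smoothness.

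### 1.1 Related works

**Combinatorial semi-bandit.** CUCB has regret $\tilde O(\sqrt{mKT})$ in the stationary case (Kveton et al., 2015; Wang and Chen, 2017). Against a fixed action, arbitrary changes can be tolerated when rewards are linear (Audibert et al., 2014; Kakade et al., 2009), or when the offline algorithm has a suitable greedy structure (Streeter and Golovin, 2008; Niazadeh et al., 2021). For general non-linear rewards with bandit feedback, Han et al. (2021) prove exponential lower bounds. Corruption-robust algorithms (Xu and Li, 2021) pay for the total corruption, which may be linear in $T$ here.

**Non-stationary bandits.** Auer et al. (2019) obtain optimal parameter-free regret for MAB. The reduction of Wei and Luo (2021) uses global measures of change and needs optimistic estimates of the exact optimum. Zhou et al. (2020) and Gerogiannis et al. (2026) treat CMAB by change detection, assuming separated change points. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) count only changes of the best arm, and Levy et al. (2026) localize change to known classes of arms. These last three works concern MAB, and applying them to CMAB treats each action as an arm.

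Zhang (2026) obtains optimal switching regret for adversarial MAB without knowing the number of switches. Ada-CRI uses the outer architecture of that paper: a fair coin separates a main learner from its tests, dyadic intervals receive heavy-tailed random rates, and observed gains pay for doubling the rate. The learners and the test statistic are different here, because the importance-weighted estimates used there do not extend to our setting.

**Robust benchmarks and betting.** Allowing means to rise above a fixed lower bound is a monotone adversary in the spirit of Blum and Spencer (1995). It is also an instance of the multivalued models of Appel and Kosoy (2025). Their estimator is a prediction market that controls overestimation and remains accurate for every true model. It has one bettor per model, and they do not address computational efficiency. Subsidized bidders appear in Oesterheld et al. (2023). Our index uses a separate one-dimensional market for each arm. It combines the reservation-price equation of Weitzman (1979), betting on bounded means (Waudby-Smith and Ramdas, 2024), multiplicative promotion (Littlestone, 1988) and fixed share (Herbster and Warmuth, 1998).

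## 2 Model

There are $m$ arms and $T\ge2$ rounds. The environment fixes in advance distributions $D_1,\dots,D_T$ from a class $\mathbb D$ of distributions on $[0,1]^m$. Their mean vectors are $\mu_1,\dots,\mu_T$. In round $t$, an outcome $X_t\sim D_t$ is drawn independently. The player chooses an action $S_t\in\mathbb S$ and observes the outcomes of the arms it triggers. The expected reward is $r_{S_t}(\mu_t)$, where $r_S:[0,1]^m\to[0,R]$. We write $\mathrm{opt}(u)=\max_S r_S(u)$ and $x_+=\max\{x,0\}$.

Let $p_i^{D,S}$ be the probability that $S$ triggers arm $i$ under $D$. The player knows a number $K\in[1,m]$ with $\sum_i p_i^{D,S}\le K$ for all $S$ and all $D\in\mathbb D$.

On input $u$, an $(\alpha,\beta)$-approximation oracle returns an action $S$ with $\Pr\{r_S(u)\ge\alpha\,\mathrm{opt}(u)\}\ge\beta$. Each call uses fresh randomness. Define
$$\mathrm{Rew}=\mathbb E\sum_{t=1}^T r_{S_t}(\mu_t),\qquad \mathrm{Reg}_{\alpha,\beta}=\alpha\beta\sum_{t=1}^T\mathrm{opt}(\mu_t)-\mathrm{Rew}.$$

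We assume that the player can divide an error in the predicted reward among the triggered arms.

**Assumption 1 (Observable marginals).** There is a known $B>0$ with the following property. Given $S$, a vector $u\in[0,1]^m$ and the feedback from playing $S$, the player can compute $W\in[0,B]^m$, possibly using fresh randomness. The vector $W$ vanishes outside the triggered set, and under every $D\in\mathbb D$ with mean $\mu$,
$$\mathbb E[W_i(X_i-\mu_i)]=0\ \text{ for all } i,\qquad r_S(u)-r_S(\mu)=\sum_i\mathbb E[W_i]\,(u_i-\mu_i).$$

Combining the two identities, and using $0\le\mathbb E W_i\le Bp_i^{D,S}$, gives
$$r_S(u)-r_S(\mu)=\mathbb E\sum_iW_i(u_i-X_i),\tag{1}$$
$$r_S(u)\ge r_S(\mu)-B\sum_ip_i^{D,S}(\mu_i-u_i)_+.\tag{2}$$

Call an instance *sequential Bernoulli* if it has three properties.

- Under every $D\in\mathbb D$, the arms are independent Bernoulli variables.
- An action reveals arms one at a time. The outcomes seen so far determine the next arm or the decision to stop.
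- The reward is a known function $f_S(X)$ determined by the revealed outcomes. The value $r_S(u)$ is its expectation under independent Bernoulli outcomes with means $u$.

**Proposition 1.** Assumption 1 holds in the following cases.

(a) $S$ is a set of arms, all of which are triggered, and $r_S(u)=\sum_{i\in S}u_i$. The arms may be dependent, and $B=1$.

(b) The instance is sequential Bernoulli, and every $f_S$ is nondecreasing and changes by at most $B$ when one coordinate is flipped.

The conditions on $f_S$ in (b) follow from the usual monotonicity and triggering probability modulated (TPM) smoothness conditions (Wang and Chen, 2017), evaluated at vertices of the cube. Thus influence maximization and cascading bandits satisfy Assumption 1 with their usual constant $B$.

Our theorems compare the player with benchmarks of the following form.

**Definition 1 (Benchmark).** A benchmark is a deterministic sequence $(b_t,\theta_t,p_t)_{t\le T}$, with $b_t\in\mathbb R$ and $\theta_t,p_t\in[0,1]^m$, such that $\theta_t\le\mu_t$, $\|p_t\|_1\le K$, and
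$$\mathrm{opt}(u)\ge b_t-B\sum_ip_{i,t}(\theta_{i,t}-u_i)_+\qquad\text{for all }u\in[0,1]^m.\tag{3}$$
Its complexity is $\Gamma=K+\sum_t\gamma_t$, where $\gamma_1=0$ and, for $t\ge2$,
$$\gamma_t=\sum_i\Big[(p_{i,t}-p_{i,t-1})_++p_{i,t}\,\mathbb I\{\theta_{i,t}\ne\theta_{i,t-1}\}\Big].$$

We call $\theta_t$ the *floor*. In the basic example, $S_t^*$ is an optimal action in round $t$, $b_t=\mathrm{opt}(\mu_t)$, $\theta_t=\mu_t$ and $p_{i,t}=p_i^{D_t,S_t^*}$. Then (3) follows from (2). A change of an arm contributes to $\Gamma$ only in proportion to the probability that the optimal action triggers it.

## 3 General Algorithm for Non-stationary CMAB

We first describe the index and the algorithm for known $\Gamma$. We then remove this knowledge and derive bounds in concrete measures of change. Complete proofs are in the appendix.

### 3.1 Nearly optimal regret when knowing $\Gamma$

Fix one arm and omit its subscript. For every level $x\in\{1/T,2/T,\dots,1\}$, keep a weight $\pi_t(x)$, with $\pi_1(x)=T^{-2}$. The **reservation index** is
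$$u_t=\min\Big\{u\in[0,1]:\ \sum_x\pi_t(x)(x-u)_+\le1\Big\}.\tag{4}$$
Given a subsidy $\eta_t\in[0,1]$, a marginal $w_t\in[0,1]$ and an outcome $X_t\in[0,1]$, update
$$\pi_{t+1}(x)=\pi_t(x)\Big[1+(x-u_t)_+\Big(\eta_t+\tfrac12w_t(X_t-u_t)\Big)\Big]+T^{-2}.\tag{5}$$
The outcome is not needed when $w_t=0$. Both steps take $O(T)$ arithmetic operations.

Level $x$ can be viewed as a bettor who claims that the mean is at least $x$. At price $u$, this bettor buys $\pi_t(x)(x-u)_+$ units of the arm, and (4) is the price at which one unit is sold. Total wealth cannot become negative, which limits overpricing. A correct bettor's wealth grows exponentially while the price stays below $x$, which limits underpricing.

**Lemma 1 (Index).** The index has the following properties.

(a) For every input sequence, $\ \sum_{t=1}^Tw_t(u_t-X_t)\le2\sum_{t=1}^T\eta_t+3$.

(b) Suppose the inputs are adapted to a filtration $(\mathcal F_t)$. Fix an interval $J$ and $\theta\in[0,1]$ such that $\mathbb E[w_t(X_t-\theta)\mid\mathcal F_{t-1}]\ge0$ for all $t\in J$. Then
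$$\mathbb E\exp\Big(\tfrac12\sum_{t\in J}\eta_t(\theta-u_t)_+\Big)\le5T^3.$$

Part (a) needs no stationarity, and we apply it to every arm. Part (b) is needed only for arms used by the benchmark. This is why changes in the other arms are free.

> **Algorithm 1: CRI.** Input: a subsidy $\eta\in(0,1]$. In each round $t$:
>
> 1. Compute the vector $u_t$ of indices by (4).
> 2. Call the oracle on $u_t$ and play the returned action $S_t$.
> 3. Compute $W$ for $(S_t,u_t)$ as in Assumption 1.
> 4. Update every arm $i$ by (5), with subsidy $\eta$ and marginal $w_{i,t}=W_i/B$.

Throughout, let $\Lambda=2\ln(10mT^5)$.

**Theorem 1 (Regret for CRI).** Under Assumption 1, for every benchmark,
$$\alpha\beta\sum_tb_t-\mathrm{Rew}\le B\Big(2m\eta T+3m+\frac{\Lambda\Gamma}{\eta}\Big).$$
For $\eta=\min\{1,\sqrt{\Lambda\Gamma/(2mT)}\}$, the left side is at most $3B\sqrt{\Lambda m\Gamma T}+3Bm$.

In the two-route example, the second link of the bad route receives a positive marginal only when the first link works. In those rounds the second link always fails, so its index falls. The index therefore need not track the average mean of the arm.

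### 3.2 Parameter-free algorithm

The parameter-free algorithm also uses the predicted value of an action. We assume that $r_S(u)$ can be estimated to a prescribed accuracy with high probability. It is explicit in Proposition 1(a), and polynomially many simulations of $f_S$ suffice in Proposition 1(b).

Let $\zeta=B/\sqrt T$. To compute a *bid* at $u$, call the oracle $\lceil\beta^{-1}\ln(2T^2)\rceil$ times. Estimate the values of all returned actions to within $\zeta/2$, with total failure probability at most $1/(2T^2)$. Let $S$ have the largest estimate, and let $v$ be that estimate minus $\zeta/2$, clipped to $[0,R]$. With probability at least $1-T^{-2}$, the bid $(S,v)$ satisfies
$$\alpha\,\mathrm{opt}(u)-\zeta\le v\le r_S(u).\tag{6}$$

We keep two copies of all indices. The *reference* receives a steady subsidy. The *challenger* receives occasional larger subsidies on the intervals
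$$\mathcal J=\big\{(a2^k,(a+2)2^k]:\ a,k\in\mathbb Z_{\ge0},\ k\le\lceil\log_2T\rceil,\ a2^k<T\big\}.$$
The algorithm runs in phases $j=0,1,\dots$, with rates and thresholds
$$\lambda_j=2^j\sqrt{K/(mT)},\qquad H_j=4B\Lambda^2mT\lambda_j.$$

> **Algorithm 2: Ada-CRI.** At the start of each phase, draw fresh independent $U_J\sim\mathrm{Unif}(0,1]$ for $J\in\mathcal J$. In each round $t$ of phase $j$:
>
> 1. Compute the indices $u_t$ of the reference and $u'_t$ of the challenger.
> 2. Compute a bid $(A_t,v_t)$ at $u_t$ and a bid $(A'_t,v'_t)$ at $u'_t$.
> 3. Select one copy by a fair coin and play its action.
> 4. Compute $W$ for that action and that copy's indices. The selected copy uses marginals $W_i/B$. The other uses marginals $0$.
> 5. Update all arms of both copies by (5). The reference uses subsidy $\eta_t=\min\{1,\lambda_j\}$. The challenger uses $\eta'_t=\min\{1,\max_{J\ni t}\lambda_j/U_J\}$.
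> 6. If the sum of $|v_s-v'_s|$ over the current phase has reached $H_j$, start phase $j+1$.

The indices are never reset.

**Theorem 2 (Regret for Ada-CRI).** Under Assumption 1, for every benchmark,
$$\alpha\sum_tb_t-\mathrm{Rew}\le64B\Lambda^2\log_2(2\Gamma/K)\sqrt{m\Gamma T}+6Bm+4R.$$

Repeated oracle calls remove the factor $\beta$ from the benchmark.

The proof has two steps. First, the player earns the average of the two bids, less the subsidies. This average exceeds the smaller bid by half their difference. Every disagreement, including one caused by an erratic oracle, therefore helps pay for the next doubling. Second, if the subsidy is too small, the reference underbids on many windows. The challenger soon receives a large subsidy on one of them, and the resulting disagreement ends the phase.

### 3.3 Regret in the switching case and the dynamic case

Let $S_1^*,\dots,S_T^*$ be any action sequence, for example the optimal one. Let $p_t\in[0,1]^m$ satisfy $p_{i,t}\ge p_i^{D_t,S_t^*}$ and $\|p_t\|_1\le K$. Equality in the first condition is always allowed. Define
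$$P^*=K+\sum_{t\ge2}\sum_i(p_{i,t}-p_{i,t-1})_+,$$
$$N^*=\sum_{t\ge2}\sum_ip_{i,t}\,\mathbb I\{\mu_{i,t}\ne\mu_{i,t-1}\},\qquad V^*=\sum_{t\ge2}\sum_ip_{i,t}\,|\mu_{i,t}-\mu_{i,t-1}|.$$
Below, $\tilde O$ hides logarithms of $m$ and $T$ and the additive term $O(Bm+R)$.

**Corollary 1.** A single run of Ada-CRI has all of the following guarantees.

(a) For every such action sequence,
$$\alpha\sum_tr_{S_t^*}(\mu_t)-\mathrm{Rew}\le\tilde O\Big(B\sqrt{mP^*T}+B\min\big\{\sqrt{mN^*T},\ (mKV^*)^{1/3}T^{2/3}\big\}\Big).$$

(b) Split $[T]$ into intervals $I_1,\dots,I_L$. Suppose $\mu_t\ge\theta^\ell$ on $I_\ell$, where $\theta^\ell$ is the mean of a distribution in $\mathbb D$. Then
$$\mathrm{Rew}\ge\alpha\sum_\ell|I_\ell|\,\mathrm{opt}(\theta^\ell)-\tilde O\big(B\sqrt{mKLT}\big).$$

(c) In terms of the global measures,
$$\mathrm{Reg}_{\alpha,1}\le\tilde O\Big(B\min\big\{\sqrt{mKNT},\ \sqrt{mKT}+(mV)^{1/3}(KT)^{2/3}\big\}\Big).$$

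Part (b) allows even the arms of the comparison action to fluctuate in every round, provided they stay above an unknown floor. The player then earns the value of that floor.

Part (c) removes the $T^{3/4}$ term of Chen et al. (2021) on our class of instances. In the linear case, it also improves their switching bound by a factor $\sqrt K$ and replaces their total variation measure by $V$.

## 4 Lower Bounds

The following bounds hold with an exact oracle and unlimited computation. The quantities $P^*,N^*,V^*$ refer to the optimal actions and their triggering probabilities.

**Theorem 3.**

(a) Let $m,K,n,T$ be positive integers with $m\ge2K$ and $T\ge nm/K$. There is a linear instance on which every algorithm has regret $\Omega(\sqrt{mKnT})$ for some environment with $P^*,N^*\le Kn$.

For the next two parts, let $k$ be an integer with $T\le2^{k/8-2}$.

(b) There is an instance satisfying Assumption 1, with $m=4k$ and $B=1$, on which every algorithm has regret at least $T/4$ for some environment. In this environment one action is optimal in every round, and $P^*=K$.

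(c) There is an instance with $m=2k+1$ whose functions $r_S$ are monotone and satisfy $|r_S(u)-r_S(u')|\le\sum_{i\in S}|u_i-u'_i|$, on which every algorithm has regret at least $T/4$ for some environment. In this environment one action is optimal in every round, $P^*=K$ and $N^*=V^*=0$.

Part (a) matches Theorems 1 and 2 up to logarithmic factors. Part (b) separates CMAB from MAB: counting switches of the best action cannot give a sublinear bound that is polynomial in $m$. Part (c) shows that Corollary 1(a) needs an assumption beyond monotonicity and smoothness.

## 5 Conclusion and Further Works

Under Assumption 1, the cost of non-stationarity in CMAB is controlled by the arms that the optimal action uses. This holds for non-linear rewards, probabilistic triggering and approximation oracles, without prior knowledge of the changes.

Our bounds are distribution-independent, and a gap-dependent analysis remains to be done. It would also be useful to reduce the $O(T)$ cost of an index update, to remove logarithmic factors from Theorem 2, and to determine whether adaptation is possible without evaluating $r_S(u)$.

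# Appendix

## A Omitted Proofs in Section 2

**Proof of Proposition 1.** For (a), take $W_i=\mathbb I\{i\in S\}$.

For (b), we change one coordinate at a time. Wang and Chen (2017) use a related argument to prove smoothness. Here the player samples the terms of the decomposition.

Draw independent $Z_i\sim\mathrm{Bernoulli}(u_i)$. Let $i_1,\dots,i_n$ be the revealed arms, in order. Let $Y^k$ agree with $X$ on $i_1,\dots,i_k$ and with $Z$ elsewhere. For $i=i_k$, define
$$W_i=f_S(Y^{k-1}\text{ with coordinate }i\text{ set to }1)-f_S(Y^{k-1}\text{ with coordinate }i\text{ set to }0).$$
For unrevealed arms, set $W_i=0$. The player can compute $W$, and $W\in[0,B]^m$.

We have $Y^0=Z$. We also have $f_S(Y^n)=f_S(X)$, since both vectors produce the same revealed outcomes. Telescoping gives
$$f_S(Z)-f_S(X)=\sum_iW_i(Z_i-X_i).$$
Whether $i$ is revealed, and which arms precede it, are determined by $(X_j)_{j\ne i}$. Hence $W_i$ is a function of $(X_j,Z_j)_{j\ne i}$ and is independent of $(X_i,Z_i)$. Both identities in Assumption 1 follow by taking expectations. ∎

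## B Omitted Proofs in Section 3

### B.1 Properties of the index

**Proof of Lemma 1.** The bracket in (5) is at least $1/2$, so every weight is at least $T^{-2}$. Let
$$M_t=\sum_x\pi_t(x),\qquad \phi_t=\sum_x\pi_t(x)(x-u_t)_+.$$
Then $M_1=1/T$ and
$$M_{t+1}=M_t+\phi_t\Big(\eta_t+\tfrac12w_t(X_t-u_t)\Big)+\frac1T.$$
If $u_t>0$, then $\phi_t=1$ by continuity and the minimality in (4). If $u_t=0$, then $\phi_t\le1$ and the factor multiplying it is nonnegative. In both cases,
$$M_{t+1}\le M_t+\eta_t+\tfrac12w_t(X_t-u_t)+\frac1T.$$
Summing and using $M_{T+1}\ge0$ proves (a). The same inequality gives $M_t\le3T$ for all $t\le T+1$.

For (b), let $x=\lfloor\theta T\rfloor/T$ and $d_t=(x-u_t)_+$. Then
$$\sum_{t\in J}\eta_t(\theta-u_t)_+\le1+\sum_{t\in J}\eta_td_t.\tag{7}$$
This settles the case $x=0$. Otherwise, put $z_t=\frac12d_tw_t(X_t-u_t)\in[-\frac12,\frac12]$. We have $d_t(X_t-u_t)=d_t(X_t-x)+d_t^2$ and $x\le\theta$. Thus, for $t\in J$,
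$$\mathbb E[z_t\mid\mathcal F_{t-1}]\ge\tfrac12d_t^2\,\mathbb E[w_t\mid\mathcal F_{t-1}]\ge2\,\mathbb E[z_t^2\mid\mathcal F_{t-1}].$$
Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$, it follows that $\mathbb E[(1+z_t)^{-1}\mid\mathcal F_{t-1}]\le1$. Therefore $\mathbb E\prod_{t\in J}(1+z_t)^{-1}\le1$.

The bracket in (5) at level $x$ satisfies
$$1+z_t+\eta_td_t\ge(1+z_t)\big(1+\tfrac23\eta_td_t\big)\ge(1+z_t)e^{\eta_td_t/2}.$$
Here we used $1+z_t\le3/2$, and $1+2y/3\ge e^{y/2}$ on $[0,1]$. The weight of $x$ is at least $T^{-2}$ before $J$ and at most $3T$ after it. Hence
$$\exp\Big(\tfrac12\sum_{t\in J}\eta_td_t\Big)\le3T^3\prod_{t\in J}(1+z_t)^{-1}.$$
Take expectations, and use (7) and $3\sqrt e<5$. ∎

Fix a benchmark and one copy of the indices, in either algorithm. Write $\eta_t$ for its subsidies, and define its *shortfall*
$$\delta_t=B\sum_ip_{i,t}(\theta_{i,t}-u_{i,t})_+\in[0,BK].$$

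**Lemma 2 (Shortfall).** We have $\mathbb E\sum_t\eta_t\delta_t\le B\Lambda\Gamma$. Moreover, with probability at least $1-1/(2T)$, every interval $I$ satisfies
$$\sum_{t\in I}\eta_t\delta_t\le B\Lambda\Big(K+\sum_{t\in I}\gamma_t\Big).\tag{8}$$

*Proof.* A *piece* of arm $i$ is a maximal interval on which $\theta_{i,t}$ is constant. There are at most $mT$ pieces in total. Let $\mathcal F_{t-1}$ contain all randomness drawn before round $t$. Assumption 1 and $\theta_t\le\mu_t$ give
$$\mathbb E[w_{i,t}(X_{i,t}-\theta_{i,t})\mid\mathcal F_{t-1}]\ge0.$$
For a piece $J$ of arm $i$, set $Q_{i,J}=\sum_{t\in J}\eta_t(\theta_{i,t}-u_{i,t})_+$. Lemma 1(b) and Jensen's inequality give $\mathbb EQ_{i,J}\le\Lambda$. By Markov's inequality and a union bound, the probability that some $Q_{i,J}$ exceeds $\Lambda$ is at most $mT\cdot5T^3e^{-\Lambda/2}=1/(2T)$.

For any interval $I$,
$$\sum_{t\in I}\eta_t\delta_t\le B\sum_i\sum_{J:\,J\cap I\ne\emptyset}Q_{i,J}\max_{t\in J\cap I}p_{i,t}.$$
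If $s$ is the first round of $J\cap I$, then
$$\max_{t\in J\cap I}p_{i,t}\le p_{i,s}+\sum_{t\in J\cap I,\ t>s}(p_{i,t}-p_{i,t-1})_+.$$
The terms $p_{i,s}$ for which $s$ is the first round of $I$ sum to at most $K$. For every other $s$, the floor of arm $i$ changes at $s$, so $p_{i,s}$ appears in $\gamma_s$. Thus the maxima sum to at most $K+\sum_{t\in I}\gamma_t$. Both claims follow. ∎

### B.2 Theoretical guarantees of CRI

**Proof of Theorem 1.** By (1) and Lemma 1(a),
$$\mathbb E\sum_t\big(r_{S_t}(u_t)-r_{S_t}(\mu_t)\big)=B\sum_i\mathbb E\sum_tw_{i,t}(u_{i,t}-X_{i,t})\le Bm(2\eta T+3).$$
Rewards are nonnegative, so the oracle guarantee and (3) give
$$\mathbb E[r_{S_t}(u_t)\mid\mathcal F_{t-1}]\ge\alpha\beta\,\mathrm{opt}(u_t)\ge\alpha\beta b_t-\delta_t.$$
Lemma 2 gives $\mathbb E\sum_t\delta_t\le B\Lambda\Gamma/\eta$, which proves the first bound.

If $\Lambda\Gamma\le2mT$, the second bound follows by substitution. Otherwise $\eta=1$, and we use $\sum_t\delta_t\le BmT$ instead. The regret is then at most $3BmT+3Bm\le3B\sqrt{\Lambda m\Gamma T}+3Bm$. ∎

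### B.3 Theoretical guarantees of Ada-CRI

We first show that disagreement pays for the subsidies of every phase after phase $0$.

**Lemma 3.** $\ \mathrm{Rew}\ge\mathbb E\sum_t\min\{v_t,v'_t\}-H_0/4-6Bm-R$.

*Proof.* The coin is fair, so
$$\mathrm{Rew}=\tfrac12\,\mathbb E\sum_t\big(r_{A_t}(\mu_t)+r_{A'_t}(\mu_t)\big).$$
The reference has zero marginals when it is not selected. Hence (1) and Lemma 1(a) give
$$\tfrac12\,\mathbb E\sum_t\big(r_{A_t}(u_t)-r_{A_t}(\mu_t)\big)=B\sum_i\mathbb E\sum_tw_{i,t}(u_{i,t}-X_{i,t})\le2Bm\,\mathbb E\sum_t\eta_t+3Bm.$$
The same holds for the challenger. By (6), each bid exceeds the predicted value of its action by at most $R/T^2$ in expectation. Therefore
$$\mathrm{Rew}\ge\mathbb E\sum_t\Big(\min\{v_t,v'_t\}+\tfrac12|v_t-v'_t|-2Bm(\eta_t+\eta'_t)\Big)-6Bm-R.\tag{9}$$

Each round lies in at most $2(\lceil\log_2T\rceil+1)\le\Lambda$ intervals of $\mathcal J$. For uniform $U$,
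$$\mathbb E\min\{1,\lambda_j/U\}\le\lambda_j\big(1+\ln(1/\lambda_0)\big)\le\lambda_j\Lambda/4.$$
Conditional on phase $j$ starting, its expected contribution to $2Bm\sum_t(\eta_t+\eta'_t)$ is thus at most
$$2BmT\lambda_j(1+\Lambda^2/4)\le H_j/4.$$
For $j\ge1$, phase $j$ starts only if phase $j-1$ has contributed at least $H_{j-1}/2=H_j/4$ to $\frac12\sum_t|v_t-v'_t|$. In (9), these contributions cover the subsidies of all phases $j\ge1$. ∎

Fix a benchmark. Let $\mathcal E$ be the event that (8) holds for both copies and all $2T$ bids satisfy (6). Then $\Pr\{\neg\mathcal E\}\le3/T$. Define the *underbids*
$$g_t=\min\{BK,(\alpha b_t-\zeta-v_t)_+\},\qquad g'_t=\min\{BK,(\alpha b_t-\zeta-v'_t)_+\}.$$
We always have $|g_t-g'_t|\le|v_t-v'_t|$.

On $\mathcal E$, (3) and (6) give $(\alpha b_t-\zeta-v_t)_+\le\delta_t\le BK$, and likewise for the challenger. So on $\mathcal E$ the truncation at $BK$ has no effect, and every interval $I$ satisfies
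$$\max\Big\{\sum_{t\in I}\eta_tg_t,\ \sum_{t\in I}\eta'_tg'_t\Big\}\le B\Lambda\Big(K+\sum_{t\in I}\gamma_t\Big).\tag{10}$$

Put
$$\lambda^*=\sqrt{\Gamma/(mT)},\qquad H^*=4B\Lambda^2mT\lambda^*=4B\Lambda^2\sqrt{m\Gamma T}.$$
The next lemma controls phases whose rate is too small.

**Lemma 4.** If $\lambda_j<\lambda^*\le1$, then
$$\mathbb E\Big[\mathbb I\{\mathcal E\}\sum_{t\in\text{phase }j}\max\{g_t,g'_t\}\Big]\le14H^*.$$

*Proof.* Let $n=\lambda^*/\lambda_j=H^*/H_j$. Then $1<n\le\sqrt{\Gamma/K}$, so $K\le\Gamma/n$.

*Step 1: windows independent of the random subsidies.* Represent the randomness of each round by independent seeds for the outcome, the triggering, the marginals, the coin and each of the two bids. Condition on the history before the variables $U_J$ of phase $j$ are drawn, and on all these seeds for the remaining rounds. The variables $U_J$ remain independent and uniform.

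Consider the reference continued with subsidy $\lambda_j$ until round $T$. It uses no feedback from the challenger's actions, and the environment is oblivious. Its underbids $\tilde g_t$ are therefore fixed by our conditioning. They equal $g_t$ throughout the actual phase $j$.

Starting from the first round of the phase, cut the remaining rounds into consecutive windows. Close a window as soon as its sum of $\tilde g_t$ reaches $2H_j$. At most one final window is left incomplete. Since $\tilde g_t\le BK\le H_j$, every window has sum at most $3H_j$.

Call a complete window $I$ *calm* if $\sum_{t\in I}\gamma_t\le\Gamma/n$. At most $n$ complete windows are not calm.

*Step 2: a calm window is soon subsidized.* For a window $I$, let $k=\lceil\log_2|I|\rceil$. Choose $a$ so that the first round of $I$ lies in $(a2^k,(a+1)2^k]$. Then
$$J(I)=(a2^k,(a+2)2^k]\in\mathcal J$$
contains $I$. At most two windows have the same $J(I)$, because such windows are disjoint, are longer than $2^{k-1}$, and start in one block of length $2^k$.

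Call $I$ *boosted* if $U_{J(I)}\le1/n$. The first $c$ calm windows involve at least $\lceil c/2\rceil$ independent variables $U_J$. The probability that none of them is boosted is at most $(1-1/n)^{\lceil c/2\rceil}$. Count the calm windows up to and including the first boosted one, or all of them if none is boosted. Summing over $c\ge0$ shows that this count has expectation at most $2n$.

*Step 3: a boosted calm window ends the phase.* Suppose $\mathcal E$ holds and the phase contains all of a boosted calm window $I$. Then $\eta'_t\ge\lambda^*$ on $I$. By (10) and $\Gamma=mT(\lambda^*)^2$,
$$\sum_{t\in I}g'_t\le\frac{2B\Lambda\Gamma}{n\lambda^*}=2B\Lambda mT\lambda_j\le H_j.$$
Consequently,
$$\sum_{t\in I}|v_t-v'_t|\ge\sum_{t\in I}(g_t-g'_t)\ge H_j,$$
and the phase does not continue past $I$.

On $\mathcal E$, the phase can therefore meet only the calm windows counted in Step 2, at most $n$ other complete windows, and the incomplete window. Hence
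$$\mathbb E\Big[\mathbb I\{\mathcal E\}\sum_{t\in\text{phase }j}g_t\Big]\le3H_j(2n+n+1)\le12H^*.$$
Before the last round of the phase, the total disagreement is below $H_j$. So the sum of $|g_t-g'_t|$ over the phase is at most $H_j+BK\le2H^*$. The lemma follows from $\max\{g_t,g'_t\}\le g_t+|g_t-g'_t|$. ∎

**Proof of Theorem 2.** Taking $u=\mathbf 1$ in (3) shows $b_t\le R$. Thus $\alpha b_t-\min\{v_t,v'_t\}$ is always at most $R$. On $\mathcal E$, it is at most $\zeta+\max\{g_t,g'_t\}$. Lemma 3 gives
$$\alpha\sum_tb_t-\mathrm{Rew}\le\mathbb E\Big[\mathbb I\{\mathcal E\}\sum_t\max\{g_t,g'_t\}\Big]+\frac{H_0}4+B\sqrt T+6Bm+4R.$$
Note that $H_0/4+B\sqrt T\le H^*$.

If $\lambda^*>1$, the expectation is at most $BKT\le H^*$.

Suppose $\lambda^*\le1$. In phases with $\lambda_j\ge\lambda^*$, both subsidies are at least $\lambda^*$. By (10) with $I=[T]$, these phases together contribute at most $2B\Lambda\Gamma/\lambda^*\le H^*$. There are at most $1+\frac12\log_2(\Gamma/K)$ other phases, and each contributes at most $14H^*$ by Lemma 4.

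In both cases the total is at most
$$\big(16+7\log_2(\Gamma/K)\big)H^*+6Bm+4R,$$
which implies the theorem. ∎

### B.4 Proof of Corollary 1

Every $\gamma_t$ is at most $2K$, so $\log_2(2\Gamma/K)=O(\log T)$. In each part we exhibit a benchmark and apply Theorem 2.

**(a)** Take $b_t=r_{S_t^*}(\mu_t)$, $\theta_t=\mu_t$ and the given $p_t$. By (2), this is a benchmark with $\Gamma=P^*+N^*$. This proves the switching bound. It also covers $V^*=0$, since then $N^*=0$.

For the dynamic bound, fix $h>0$, draw $\xi$ uniformly from $[0,h)$, and set
$$\theta_{i,t}=\big(\xi+h\lfloor(\mu_{i,t}-\xi)/h\rfloor\big)_+.$$
Then $\mu_{i,t}-h\le\theta_{i,t}\le\mu_{i,t}$, and
$$\Pr\{\theta_{i,t}\ne\theta_{i,t-1}\}\le|\mu_{i,t}-\mu_{i,t-1}|/h.$$
Hence some fixed $\xi$ gives $\Gamma\le P^*+V^*/h$. By (2), condition (3) holds with $b_t=r_{S_t^*}(\mu_t)-BKh$. The regret is at most
$$BKhT+\tilde O\Big(B\sqrt{mT(P^*+V^*/h)}\Big).$$
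Choose $h=(mV^*/(K^2T))^{1/3}$.

**(b)** On $I_\ell$, take $b_t=\mathrm{opt}(\theta^\ell)$ and $\theta_t=\theta^\ell$. Let $p_t$ be the triggering probabilities of an action optimal at $\theta^\ell$, under a distribution in $\mathbb D$ with that mean. By (2), this is a benchmark with $\Gamma\le2KL$.

**(c)** The switching bound is (b) applied to the $N$ stationary segments. The case $V=0$ is (b) with $L=1$.

For $V>0$, fix $h>0$. Start a new interval whenever $\|\mu_t-\mu_s\|_\infty>h$, where $s$ is the first round of the current interval. This produces at most $1+V/h$ intervals. On the interval starting at $s$, let $S$ be optimal at $\mu_s$ and take
$$\theta_{i,t}=(\mu_{i,s}-h)_+,\qquad p_{i,t}=p_i^{D_s,S},\qquad b_t=\mathrm{opt}(\mu_s)-BKh.$$
By (2) under $D_s$, this is a benchmark, and $\Gamma\le K+2KV/h$. By (2) under $D_t$ with $u=\mu_s$, we have $b_t\ge\mathrm{opt}(\mu_t)-2BKh$. The regret is at most
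$$2BKhT+\tilde O\Big(B\sqrt{mKT(1+V/h)}\Big).$$
Choose $h=(mV/(KT))^{1/3}$. ∎

## C Omitted Proofs in Section 4

In each construction, an action is a set of arms and triggers exactly those arms. We draw the whole environment at random before play. A lower bound on the average regret then holds for some fixed environment.

**Proof of Theorem 3(a).** We use the following bound from the proof of Theorem 5.1 of Auer et al. (2002). Let $\ell\ge k\ge2$. Suppose one uniformly chosen arm among $k$ Bernoulli arms has mean $\frac12+\frac14\sqrt{k/\ell}$ and the others have mean $\frac12$. Then every algorithm has expected regret $\Omega(\sqrt{k\ell})$ over $\ell$ rounds.

Form $K$ groups of $k=\lfloor m/K\rfloor$ independent arms. An action chooses one arm from each group. Use $n$ segments of length $\ell=\lfloor T/n\rfloor\ge k$, and keep the last distribution for any remaining rounds. Draw the better arm independently for each group and segment.

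For a given group and segment, the feedback from other groups and earlier segments carries no information about its better arm. The cited bound therefore applies to each of the $Kn$ pairs. The total regret is $\Omega(Kn\sqrt{k\ell})=\Omega(\sqrt{mKnT})$. Each segment boundary adds at most $K$ to each of $P^*$ and $N^*$. ∎

The other two parts use the standard device of hiding a parity.

**Lemma 5.** Let $S^*$ be uniform among $M$ actions. Given $S^*$, let the distributions $D_t$ be drawn independently from a common law. Suppose $S^*$ always has the optimal reward $1$. Suppose that, averaged over $D_t$, every other action has expected reward $1/2$ and feedback within total variation distance $\varepsilon$ of uniform bits. If $T/M+T\varepsilon\le1/2$, every algorithm has expected regret at least $T/4$.

*Proof.* Run the algorithm on uniform feedback. This run is independent of $S^*$, so it plays $S^*$ with probability at most $T/M$. It can be coupled with the real run so that they agree until $S^*$ is played, except with probability $T\varepsilon$. In each round, the real run therefore plays another action with probability at least $1/2$. That choice is independent of $D_t$ given $S^*$, so it costs $1/2$ in expectation. ∎

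**Proof of Theorem 3(b).** The arms are the pairs $(j,c)$ with $j\in[2k]$ and $c\in\{0,1\}$. An action chooses a set $S\subset[2k]$ of size $k$ and triggers both arms of every $j\in S$. Thus $K=2k$.

The reward is $1$ if there is $z\in\{0,1\}^S$ with even sum such that $X_{(j,z_j)}=1$ for all $j\in S$. Otherwise it is $0$. This reward is nondecreasing, so Proposition 1(b) applies with $B=1$.

Choose $S^*$ uniformly. In each round, draw $z^t\in\{0,1\}^{2k}$ uniformly subject to having even sum on $S^*$, and set $\mu_{(j,c),t}=\mathbb I\{z^t_j=c\}$. Then $S^*$ earns $1$ in every round.

Any other action omits an element of $S^*$. Its feedback is therefore equivalent to $k$ uniform bits, and it earns $1/2$ on average. Apply Lemma 5 with $M=\binom{2k}k\ge2^k$ and $\varepsilon=0$. ∎

**Proof of Theorem 3(c).** By Hoeffding's inequality, a Hamming ball of radius $k/4$ in $\{0,1\}^k$ has at most $2^ke^{-k/8}$ points. Greedy selection therefore gives a code of size $M=\lceil2^{k/8}\rceil$ with pairwise distances greater than $k/4$.

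The arms are $0$ and the pairs $(j,c)$ with $j\in[k]$ and $c\in\{0,1\}$. Each codeword $z$ defines the action
$$S_z=\{0\}\cup\{(j,z_j):j\in[k]\}.$$
Thus $K=k+1$. The reward is $1$ if the outcomes in the action have even sum, and $0$ otherwise.

For an action $S^*$, call a binary vector $y$ on the arms outside $S^*$ *admissible* if every other action contains an arm $i$ with $y_i=0$. Let $D_{S^*,y}$ equal $y$ outside $S^*$ and be uniform over even-sum vectors on $S^*$. Let $\mathbb D$ consist of these distributions for all $S^*$ and all admissible $y$.

Under $D_{S^*,y}$, all arms of $S^*$ have mean $1/2$, and $S^*$ earns $1$. Every other action meets $S^*$ in a nonempty proper subset, so it earns $1/2$. These values agree with
$$r_S(\mu)=\tfrac12+\min\Big\{\tfrac12,\ \min_{i\in S}\mu_i\Big\},$$
which is monotone and has the stated smoothness.

Choose $S^*$ uniformly, and choose an independent uniform admissible $y$ in each round. Then $P^*=K$ and $N^*=V^*=0$.

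Every other action has more than $k/4$ arms outside $S^*$. An unrestricted uniform $y$ is thus inadmissible with probability at most $(M-1)2^{-k/4}\le2^{-k/8}$. With unrestricted $y$, the feedback of every other action is exactly uniform. Lemma 5 therefore applies with $\varepsilon=2^{-k/8}$, since $T/M+T\varepsilon\le1/2$. ∎
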